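# WITH HARDWARE NEURONS OF A FIXED SMALL ABSOLUTE TOLERANCE, LIPSCHITZ FUNCTIONS OF N VARIABLES TAKE Θ(log log N) LAYERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreinovich and Sirisaengtaksin proved that a continuous functional on a compact set can be \(\varepsilon\)-approximated by a 3-layer sigmoid network whose neurons and weights all carry worst-case absolute errors of size \(\delta\). Their tolerance \(\delta\) depends on the functional. We determine how far this dependence can be removed when the widths and weights are unrestricted and only consecutive layers are connected.

For 1-Lipschitz functions from \([0,1]^N\) (with the maximum norm) to \([0,1]\), and a fixed \(\varepsilon\le1/8\), we prove the following:

- With 3 or 4 layers, some functions require a tolerance that is exponentially small in \(N\). With 5 layers, a tolerance of order \(N^{-1/2}\) always suffices.
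- No fixed number of layers admits a tolerance independent of \(N\).
- At any fixed tolerance \(\delta\le\min\{10^{-5},\varepsilon^2/10\}\), every function can be approximated with \(2\log_2\log_2N+O(1)\) layers, and the maximum of \(N\) numbers needs \(\log_2\log_2N-O(1)\) layers.

We derive corresponding bounds for distributed systems and for universal controllers.

## 1. INTRODUCTION

### 1.1. Imprecise neurons can approximate functionals

A controller of a distributed system reads finitely many sensors and approximates a functional of the state. On a compact set of states, a 3-layer network can do this for every continuous functional (Kreinovich & Sirisaengtaksin, 1993; see also Chen & Chen, 1993).

Building on (Sirisaengtaksin & Kreinovich, 1993), Kreinovich and Sirisaengtaksin also proved this for *hardware* neurons. Given a functional and an \(\varepsilon>0\), they find a design and a tolerance \(\delta>0\) such that every network manufactured within this tolerance has error at most \(\varepsilon\). They keep to three layers because each layer costs time.

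### 1.2. Can the tolerance be chosen before the functional?

The tolerance is a property of the manufacturing process, so one would like a single \(\delta\) to serve all functionals. The evident solution is to use the neurons as logic gates with a bounded number of inputs. With \(N\) sensors, this takes on the order of \(\log N\) layers for the maximum of the readings and, by counting, on the order of \(N\) layers for a general function.

We show that \(O(\log\log N)\) layers suffice for all 1-Lipschitz functions, and that this order cannot be improved. The construction uses the fact that all recipients of an erroneous signal see the *same* error. The lower bound holds for every sigmoid, however wide the network and however large its weights.

### 1.3. Earlier results concern other resources or other errors

Lanthaler (2024) showed that, on standard smoothness classes, describing Lipschitz functionals takes exponentially many bits. This constrains the size of a network, but leaves its tolerance open. El Mhamdi and Guerraoui (2017) bound the effect of neuron errors on a given network in terms of its widths, weights and slopes, all of which are free here.

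The theory of reliable computation mostly treats independent random faults (von Neumann, 1956; Zlokapa et al., 2022). These can be reduced by averaging over copies, whereas our errors may be identical in all copies. The closest earlier model is that of imprecise threshold gates, which behave unpredictably near the threshold (Hajnal et al., 1993). It resembles the variant in Section 4.3, for which our speed-up is impossible.

Depth \(O(\log\log N)\) also occurs in the approximation of the maximum by exact ReLU networks of linear width (Safran et al., 2024). There, the depth compensates for the limited width. We know of no earlier doubly logarithmic bound, upper or lower, that is caused by imprecision alone.

### 1.4. The structure of the paper

Section 2 gives the definitions. Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 applies them to control. The proofs are collected in Section 6, which begins by crediting the ideas that they borrow.

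## 2. HARDWARE NETWORKS WITH ANY NUMBER OF LAYERS

Fix a continuous nondecreasing function \(s:\mathbb R\to(0,1)\) with limits 0 at \(-\infty\) and 1 at \(+\infty\). For three layers, the next two definitions are those of (Kreinovich & Sirisaengtaksin, 1993), with one output.

**Definition 1.** An *\(L\)-layer design* has \(h=L-2\ge1\) hidden layers of finite width. It consists of the weights and biases in the formulas
\[
y^0=x,\qquad y^\ell_k=s(w^\ell_k\cdot y^{\ell-1}+b^\ell_k)\quad(1\le\ell\le h),\qquad \text{output}=\beta\cdot y^h,
\]
and of numbers \(X>0\) and \(\delta\in(0,1/8]\) with \(s(-X)\le\delta\) and \(s(X)\ge1-\delta\). We call \(\delta\) the *tolerance*.

**Definition 2.** An *implementation* changes each weight and bias, including zero weights and output weights, by at most \(\delta\). It also replaces \(s\), separately in each neuron, by a function that is everywhere within \(\delta\) of
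\[
\sigma(t)=\begin{cases}0,&t<-X,\\ s(t),&|t|\le X,\\ 1,&t>X.\end{cases}
\]

Sensor readings need not determine the desired output exactly, so we allow targets slightly more general than functions.

**Definition 3.** Let \(0<\varepsilon\le1\) and \(M>0\). A *task with \(N\) inputs* is a set \(Z\subset[-M,M]^N\times[0,1]\). A design *\(\varepsilon\)-approximates* \(Z\) if, for each \((x,z)\in Z\), every implementation maps \(x\) to a number within \(\varepsilon\) of \(z\). The task has *\(\varepsilon\)-resolution* \(R\ge1\) if, for all \((x,z),(x',z')\in Z\),
\[
\|x-x'\|_\infty<M/R\quad\Longrightarrow\quad|z-z'|<\varepsilon/3.
\]

**Comment.** We identify a function with its graph. Lipschitz conditions on cubes and on function spaces refer to the maximum norm. Thus a 1-Lipschitz function \([0,1]^N\to[0,1]\) has \(\varepsilon\)-resolution \(3/\varepsilon\). The letters \(c\) and \(C\) denote positive absolute constants.

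## 3. MAIN RESULT: DOUBLY LOGARITHMIC DEPTH IS SUFFICIENT

**THEOREM 1.** *Let \(Z\) be a task with \(N\) inputs and \(\varepsilon\)-resolution \(R\), and let \(0<\delta\le\varepsilon^2/10\).*

*(a) Let \(L\ge5\) and \(k=\lfloor(L-3)/2\rfloor\). If \(\delta\le c\,(NR^2)^{-2^{-k}}\), then an \(L\)-layer design with tolerance \(\delta\) \(\varepsilon\)-approximates \(Z\).*

*(b) If \(\delta\le10^{-5}\), then a design with tolerance \(\delta\) and at most \(2\log_2\log_2(2NR)+60\) layers \(\varepsilon\)-approximates \(Z\).*

**Comment.** In part (a), every two additional layers replace the factor that depends on \(N\) and \(R\) by its square root. The networks are very wide and have very large weights. We have not optimized the constants.

## 4. THIS RESULT CANNOT BE IMPROVED MUCH

### 4.1. Doubly logarithmic depth is necessary

**THEOREM 2.** *Let \(f\) be either \(\max(x_1,\dots,x_N)\) on \([0,1]^N\), or the sawtooth \(\operatorname{dist}(Nx,2\mathbb Z)\) on \([0,1]\). If an \(L\)-layer design with tolerance \(\delta\) \((1/8)\)-approximates \(f\), then*
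\[
\delta\le55\,N^{-2^{-L}/3}.
\]
*For \(N\ge2\), this means that \(L\ge\log_2\log_2N-\log_2\bigl(3\log_2(55/\delta)\bigr)\).*

**Comment.** The bound holds even if all weights are exact and each neuron errs only by a constant offset. The sawtooth shows that Theorem 1 must depend on the resolution even when there is a single input.

### 4.2. With fewer than five layers, the tolerance is exponentially small

**THEOREM 3.** *For every \(N\), there is a 1-Lipschitz function \(f:[0,1]^N\to[0,1]\) such that every 3-layer or 4-layer design that \((1/8)\)-approximates \(f\) has tolerance \(\delta\le C\,2^{-N/12}\).*

**Comment.** For three layers, this reflects the familiar curse of dimensionality for networks of bounded norm (compare E & Wojtowytsch, 2020). The new point is that the curse on the tolerance persists at four layers and ends at five. The 4-layer bound uses the errors in the output weights.

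Theorems 1–3 combine as follows.

**COROLLARY.** *Fix \(\varepsilon\le1/8\). Let \(\delta_L(N)\) be the supremum of the tolerances with which \(L\)-layer designs can \(\varepsilon\)-approximate every 1-Lipschitz function \([0,1]^N\to[0,1]\). Then \(\delta_3(N),\delta_4(N)\le C\,2^{-N/12}\), and for \(L\ge5\),*
\[
c\,\varepsilon^2N^{-2^{-\lfloor(L-3)/2\rfloor}}\le\delta_L(N)\le55\,N^{-2^{-L}/3}.
\]
*For a fixed \(\delta\le\min\{10^{-5},\varepsilon^2/10\}\), the number of layers needed in the worst case lies between \(\log_2\log_2N-O(1)\) and \(2\log_2\log_2N+O(1)\).*

### 4.3. It is essential that the weight errors are absolute

**PROPOSITION.** *Suppose that implementations may also change each hidden weight \(w\) by up to \(\delta|w|\). Then every \(L\)-layer design that \((1/8)\)-approximates the maximum on \([0,1]^N\) has \(\delta\le N^{-1/(2L)}\).*

So, under relative errors, a fixed tolerance requires \(\Omega(\log N)\) layers.

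## 5. WHAT THIS MEANS FOR DISTRIBUTED SYSTEMS AND UNIVERSAL CONTROLLERS

### 5.1. One tolerance serves all continuous functionals

Let \((U,\rho)\) be a compact metric space and let \(S\subset C(U)\) be compact. By taking disjoint unions of spaces, this covers the states of (Kreinovich & Sirisaengtaksin, 1993). It also covers the inputs of their universal control strategies, which consist of a dynamics, an objective and a state.

**Definition 4.** A design with *sensors* \(u_1,\dots,u_N\in U\) *\(\varepsilon\)-approximates \(J:S\to[0,1]\) for location error \(\eta\)* if it \(\varepsilon\)-approximates the task
\[
\bigl\{\bigl((f(\tilde u_1),\dots,f(\tilde u_N)),\,J(f)\bigr):\ f\in S,\ \rho(\tilde u_i,u_i)\le\eta\bigr\}.
\]

**THEOREM 4.** *For every \(\varepsilon\in(0,1]\), every continuous \(J:S\to[0,1]\) is \(\varepsilon\)-approximated, for some positive location error, by a design with tolerance \(\min\{10^{-5},\varepsilon^2/10\}\). The number of layers depends on \(J\) and \(\varepsilon\).*

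### 5.2. For Lipschitz functionals, the packing numbers govern the tolerance

Let \(S_U\) be the set of 1-Lipschitz functions \(U\to[0,1]\). Let \(N(r)\) be the largest number of points of \(U\) at mutual distances at least \(r\).

**THEOREM 5.** *Let \(0<\varepsilon\le1/8\).*

*(a) For every 1-Lipschitz \(J:S_U\to[0,1]\) and location error \(\varepsilon/20\), Theorem 1 applies with \(N=N(\varepsilon/20)\) and \(R=10/\varepsilon\).*

*(b) Every \(L\)-layer design that \(\varepsilon\)-approximates \(J(f)=\max_Uf\) on \(S_U\) has \(\delta\le55\,N(16\varepsilon)^{-2^{-L}/3}\).*

*(c) For some 1-Lipschitz \(J:S_U\to[0,1]\), which depends on \(\varepsilon\), every 3-layer or 4-layer design that \(\varepsilon\)-approximates \(J\) has \(\delta\le C\,2^{-N(16\varepsilon)/12}\).*

*Parts (b) and (c) hold for any sensors, even without location errors.*

### 5.3. Two examples

**A distributed system.** Let \(U=[0,1]^d\), with \(d\) fixed. In the worst case over 1-Lipschitz functionals, three or four layers require a tolerance of \(\exp(-\Omega(\varepsilon^{-d}))\). With five layers, a tolerance of order \(\varepsilon^{\max(2,\,1+d/2)}\) suffices.

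**A controller that reads its objective.** Let \(U\) be the set of trajectories of the plant \(\dot x=u\), \(|u|\le1\), \(x(0)=0\), on the time interval \([0,1]\), with the uniform metric. Then \(S_U\) is a set of objectives, and \(\log N(r)=\Theta(1/r)\) (Kolmogorov & Tikhomirov, 1959). In the worst case over strategies \(S_U\to[0,1]\) that are 1-Lipschitz in the objective:

- three or four layers require a tolerance of \(\exp(-\exp(\Omega(1/\varepsilon)))\);
- for each fixed \(L\ge5\), the best tolerance is \(\exp(-\Theta(1/\varepsilon))\);
- at tolerance \(10^{-5}\varepsilon^2\), the necessary number of layers lies between \((1-o(1))\log_2(1/\varepsilon)\) and \(2\log_2(1/\varepsilon)+O(1)\).

The last two lower bounds already hold for reporting the optimal value of the objective.

## 6. PROOFS

### 6.1. General comment

The proof of Theorem 1 uses random Fourier features (Rahimi & Recht, 2007) and the standard estimation of a norm by Gaussian projections. A related phenomenon appears in (Vardi et al., 2022), where one wide layer of bounded spectral norm shatters arbitrarily many points. We combine these tools into a recursion that takes a square root at each level and does not accumulate errors.

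In the proof of Theorem 2, maximizing a product of linear forms is a device from plank problems (Ball, 2001). Step 2° of that proof is the Grothendieck–Maurey factorization theorem (Maurey, 1974). We include its standard extrapolation proof to obtain a uniform constant.

We use three classical facts without proof:

- For each \(m\) and \(\gamma>0\), there is a finite list of points in \(\mathbb R^m\) whose empirical measure is within \(\gamma\) of the standard Gaussian measure on every half-space (Vapnik & Chervonenkis, 1971).
- The average of \(m\) independent \([-1,1]\)-valued variables deviates from its mean by more than \(\gamma\) with probability at most \(2e^{-m\gamma^2/2}\) (Hoeffding, 1963).
- Half-spaces define \(2^{O(N^2)}\) Boolean functions on \(\{0,1\}^N\), called threshold functions (Cover, 1965).

### 6.2. Proof of Theorem 1

Put \(\alpha=10^{-4}\). Throughout, \(\delta\le\alpha/10\).

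**1°. We replace neurons by switches.**

A *switch with threshold \(a\) and margin \(\kappa>0\)* receives an exact affine function \(t\) of the actual outputs of the preceding layer. It may return any number in \([-\delta,1+\delta]\), subject to two rules:

- if \(t\ge a+\kappa\), the result is within \(\delta\) of 1;
- if \(t\le a-\kappa\), the result is within \(\delta\) of 0.

A *scheme* is a finite layered network of switches. A *readout* is an affine function of its last layer. Statements about schemes refer to all permitted behaviors of the switches. Feeding readouts into another scheme costs no extra layer, since affine maps compose.

Every scheme with inputs in \([-M,M]^N\) can be built from hardware neurons. Choose \(X\) as in Definition 1. Let \(n\) be the largest width, counting the input, and put \(E=\delta(1+n\max(M,2))\). Give each neuron the nominal argument
\[
(X+E+1)(t-a)/\kappa.
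\]
The weight and bias errors change this argument by at most \(E\). By Definition 2, every implementation therefore obeys the rules for switches.

**2°. We formulate two statements that will feed each other.**

A pair of sets \(A_0,A_1\subset\mathbb R^n\) has *difficulty at most \(D\)* if, for some \(g>0\),
\[
\|y\|_2\le Dg\quad(y\in A_0\cup A_1),\qquad\|y-y'\|_\infty\ge g\quad(y\in A_0,\ y'\in A_1).
\]

- \(\mathrm{Sep}(h,D)\): for every such pair, in any dimension, there is a scheme with \(h\) layers of switches whose readout always lies in \([-1,3]\) and is within \(\alpha\) of \(i\) on \(A_i\).
- \(\mathrm{Cos}(h,T)\): there is a scheme with one input \(t\) and \(h\) layers of switches whose readout always lies in \([-3,5]\) and is within \(8\alpha\) of \(\cos t\) for \(|t|\le T\).

**3°. \(\mathrm{Cos}(1,\alpha/\delta)\) holds.**

Let \(m=\lceil1/\delta\rceil\) and \(t_j=j\alpha\). For \(|j|\le m\), let \(y_j\) be a switch with threshold \(t_j\) and margin \(\alpha/2\). Take the readout
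\[
r=\cos t_{-m-1}+\sum_{j=-m}^m(\cos t_j-\cos t_{j-1})\,y_j.
\]
Let \(t_j\) be the threshold nearest to \(t\). The earlier switches are within \(\delta\) of 1, and the later ones are within \(\delta\) of 0. So \(r\) is within \((2m+1)\alpha\delta\le3\alpha\) of a number between \(\cos t_{j-1}\) and \(\cos t_j\). If \(|t|\le\alpha/\delta\), that number is within \(3\alpha/2\) of \(\cos t\).

**4°. For \(D\ge1\), \(\mathrm{Cos}(h,30D/\alpha)\) implies \(\mathrm{Sep}(h+1,D)\).**

By rescaling the input, assume that \(g=1\).

**4.1°. We map the two sets into orthogonal subspaces.** Let \(\varphi(u)=\sqrt2\cos\pi u\) for \(|u|\le1/2\), and \(\varphi(u)=0\) otherwise. Let \(\xi_1,\dots,\xi_n\) be independent, with the even density \(|\hat\varphi|^2/(2\pi)\). By Plancherel's theorem,
\[
\mathbb E\xi_i^2=\|\varphi'\|_2^2=\pi^2,\qquad\mathbb E\cos(u\xi_i)=\int\varphi(v)\varphi(v+u)\,dv.
\]
The last integral vanishes for \(|u|\ge1\).

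Let \(\theta\) be uniform on \(\{0,\pi/2\}\) and independent of \(\xi\). The random variables \(\psi_y=\sqrt2\cos(\xi\cdot y+\theta)\) satisfy, in \(L^2\),
\[
\langle\psi_y,\psi_{y'}\rangle=\prod_i\mathbb E\cos\bigl((y_i-y_i')\xi_i\bigr).
\]
Hence they are unit vectors, and \(\psi_y\perp\psi_{y'}\) for \(y\in A_0\), \(y'\in A_1\). Let \(P\) be the orthogonal projection onto the closed span of \(\{\psi_y:y\in A_1\}\). Then \(\|P\psi_y\|=i\) for \(y\in A_i\).

**4.2°. We compute \(\psi_y\) approximately.** On the same probability space, choose a random vector \(\xi'\) with finitely many values and \(\mathbb E\|\xi-\xi'\|_2^2\le(\alpha/D)^2\). For each of the \(m\) values of \((\xi',\theta)\), apply a cosine scheme to \(\xi'\cdot y+\theta\). The readouts form a vector \(v\in\mathbb R^m\), which we also regard as a function of \((\xi',\theta)\), and so as an element of \(L^2\).

Let \(y\in A_0\cup A_1\). Then \(\|\xi'\cdot y+\theta\|_{L^2}\le\pi D+\alpha+\pi/2\le5D\). So the argument of the cosine scheme is out of range with probability at most \((\alpha/6)^2\). The error of the scheme is at most 6 on that event and at most \(8\alpha\) elsewhere. Replacing \(\xi'\) by \(\xi\) costs at most \(\alpha\) in \(L^2\). Therefore
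\[
\|\sqrt2\,v-\psi_y\|\le\sqrt2\,(\alpha+8\alpha+\alpha)\le15\alpha.
\]
The map \(v\mapsto\|\sqrt2\,Pv\|\) is a Euclidean seminorm, so it equals \(\|Bv\|_2\) for some \(m\times m\) matrix \(B\). With \(\nu=\|Bv\|_2\), we obtain
\[
|\nu-i|\le15\alpha\quad\text{on }A_i.
\]

**4.3°. One more layer measures \(\nu\) and restores the accuracy.** Choose points \(g_1,\dots,g_J\in\mathbb R^m\) that approximate the Gaussian measure of every half-space within \(\alpha/10\). Apply to each \(g_j\cdot Bv\) a switch with threshold \(a=1/100\) and margin \(\kappa=\alpha/100\).

All these switches see the same vector \(v\). So their average output \(\bar y\) satisfies
\[
Q\Bigl(\frac{a+\kappa}{\nu}\Bigr)-\frac\alpha5\le\bar y\le Q\Bigl(\frac{a-\kappa}{\nu}\Bigr)+\frac\alpha5,
\]
where \(Q\) is the standard Gaussian upper tail and \(Q(\infty)=0\).

On \(A_0\), both arguments of \(Q\) exceed 6, and \(Q(6)<\alpha/10\). On \(A_1\), both differ from \(a\) by at most
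\[
\frac{15\alpha a+\kappa}{1-15\alpha}\le\frac\alpha5.
\]
Since \(|Q'|\le0.4\), we get \(|\bar y-iQ(a)|\le0.3\alpha\) on \(A_i\). Since \(Q(a)>0.49\), the readout \(\bar y/Q(a)\) has both required properties.

**5°. For \(D\ge2\), \(\mathrm{Sep}(h,D)\) implies \(\mathrm{Cos}(h+1,T)\) with \(T=\alpha D^2/4\).**

**5.1°. We reduce the cosine to separations.** Put \(a_j=-1+2j\alpha\). For \(1\le j\le1/\alpha\), let
\[
B_0^j=\{|t|\le T:\cos t\le a_{j-1}\},\qquad B_1^j=\{|t|\le T:\cos t\ge a_j\}.
\]
These two sets are at distance at least \(2\alpha\).

Suppose that we have readouts \(r_j\in[-1,3]\) that are within \(\alpha\) of \(i\) on \(B_i^j\). Then \(r=-1+2\alpha\sum_jr_j\) lies in \([-3,5]\). For \(|t|\le T\), we have \(\cos t=-1+2\alpha\sum_jq_j\), where \(q_j\) is \((\cos t-a_{j-1})/(2\alpha)\) truncated to \([0,1]\). For all but at most one \(j\), we have \(q_j\in\{0,1\}\) and \(t\in B^j_{q_j}\). Hence
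\[
|r-\cos t|\le2\alpha(1+3)=8\alpha.
\]

**5.2°. These separations have difficulty at most \(D\).** Apply to \(t\) one switch of margin \(\alpha/2\) at each multiple of \(\alpha\) in \([-T,T]\). There are \(m\le D^2/2+1\le3D^2/4\) such switches. Let \(A_i^j\subset\mathbb R^m\) consist of all their possible output vectors for \(t\in B_i^j\).

Between any point of \(B_0^j\) and any point of \(B_1^j\), there is a threshold at distance at least \(\alpha/2\) from both. So \(A_0^j\) and \(A_1^j\) are at least \(1-2\delta\) apart in the maximum norm. Their difficulty is at most
\[
\frac{(1+\delta)\sqrt m}{1-2\delta}\le D.
\]
Thus \(h\) further layers produce all the \(r_j\) in parallel.

**6°. We iterate.** Put \(c_0=\alpha^2/120\). By 4° and 5°, for \(D\ge1/c_0\),
\[
\mathrm{Sep}(h,D)\quad\Longrightarrow\quad\mathrm{Sep}(h+2,c_0D^2).\tag{1}
\]
In other words, two layers square the number \(c_0D\).

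**6.1°. The start for part (a).** Let \(c=4c_0^2\) and \(\delta\le c\). Steps 3° and 4° give \(\mathrm{Sep}(2,4c_0/\delta)\). By (1), \(\mathrm{Sep}(2k,(c/\delta)^{2^{k-1}})\) holds. Under the hypothesis of (a), this gives \(\mathrm{Sep}(2k,R\sqrt N)\).

**6.2°. The start for part (b).** Let \(T=60/(\alpha c_0)<2^{53}\). Each set \(B_1^j\) is a union of fewer than \(2^{53}\) intervals \([a,b]\). For each interval, take switches with thresholds \(a-\alpha\) and \(b+\alpha\) and margin \(\alpha\), and subtract the second output from the first. The difference is always at least \(-2\delta\). It is at least \(1-2\delta\) on \([a,b]\) and at most \(2\delta\) on \(B_0^j\).

Combine these differences in a binary tree of depth 53, with zeros at unused leaves. Each node is a switch with threshold \(1/2\) and margin \(1/4\), applied to the sum of its two inputs. The root is within \(\delta\) of \(i\) on \(B_i^j\).

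By 5.1°, which is valid for any \(T\), we get \(\mathrm{Cos}(54,T)\). By 4°, we get \(\mathrm{Sep}(55,2/c_0)\). Then (1) gives \(\mathrm{Sep}(55+2k,2^{2^k})\). For \(k=\lceil\log_2\log_2(2NR)\rceil\), this implies \(\mathrm{Sep}(55+2k,R\sqrt N)\).

**7°. \(\mathrm{Sep}(h,R\sqrt N)\) yields a design with \(h+3\) layers.**

Let \(K=\lceil2/\varepsilon\rceil\le3/\varepsilon\). For \(1\le j\le K\), let
\[
A_0^j=\{x:(x,z)\in Z\text{ for some }z\le(j-1)/K\},\qquad A_1^j=\{x:(x,z)\in Z\text{ for some }z\ge j/K\}.
\]
By Definition 3, these sets are at least \(M/R\) apart, so their difficulty is at most \(R\sqrt N\). Separate each pair, and feed the readout to a switch with threshold \(1/2\) and margin \(1/4\). Give each of these \(K\) switches the output weight \(1/K\), and apply 1°.

Suppose that \((x,z)\in Z\) and \((j-1)/K\le z\le j/K\). The switches before the \(j\)-th are within \(\delta\) of 1, and those after it are within \(\delta\) of 0. Including the errors in the output weights, the total error is at most
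\[
1/K+\delta+K\delta(1+\delta)\le\varepsilon.
\]
With 6.1° and 6.2°, this proves both parts. If \(L\) is even in (a), add a layer of \(K\) switches that copy the preceding ones. Q.E.D.

### 6.3. Proof of Theorem 2

We use only implementations with exact weights in which each neuron computes \(\sigma\) plus a constant offset. The offsets \(\pm\delta\operatorname{sign}\beta_k\) in the last hidden layer show that
\[
\|\beta\|_1\le1/(8\delta).\tag{2}
\]
Since \(\sigma\) is nondecreasing with values in \([0,1]\), we have \(\int|\sigma(a+t)-\sigma(a'+t)|\,dt\le|a-a'|\). So, for \(t\) uniform on \([-r,r]\),
\[
\mathbb E|\sigma(a+t)-\sigma(a'+t)|\le\min\{1,\,|a-a'|/(2r)\}.\tag{3}
\]

In 1°–3°, fix one layer with weight vectors \(w_k\in\mathbb R^n\), a probability vector \(\lambda\) on its neurons, and \(p\in(0,1)\). Sums run over those \(k\) for which \(\lambda_k>0\) and \(w_k\ne0\). The other neurons contribute nothing to (5) below.

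**1°. A single direction of offsets disturbs most of the neurons.**

Choose \(e\in[-1,1]^n\) that maximizes \(\prod_k|w_k\cdot e|^{\lambda_k}\). The maximum is positive. Put
\[
z_k(v)=\frac{w_k\cdot v}{w_k\cdot e},\qquad F(v)=(1-p)^2\sum_k\lambda_k|z_k(v)|^p.
\]
We claim that \(F(v)\le1\) whenever \(\|v\|_\infty\le1\).

For \(t>0\), both vectors \((te\pm v)/(1+t)\) lie in the cube. Comparing them with \(e\) and adding the logarithms of the two inequalities, we obtain
\[
\sum_k\lambda_k\ln\bigl|1-z_k(v)^2/t^2\bigr|\le2\ln(1+1/t).
\]
Integrate against \(t^{p-1}dt\), using the absolutely convergent integrals
\[
\int_0^\infty\ln\Bigl|1-\frac{z^2}{t^2}\Bigr|\,t^{p-1}dt=\frac\pi p\cot\frac{\pi p}2\,|z|^p,\qquad
\int_0^\infty\ln\Bigl(1+\frac1t\Bigr)t^{p-1}dt=\frac{\pi}{p\sin\pi p}.
\]
This gives \(\sum_k\lambda_k|z_k(v)|^p\le1/\cos^2(\pi p/2)\le(1-p)^{-2}\), as claimed.

**2°. There is a probability vector \(\mu\) such that**
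\[
F(v)\le36\,\|v\|_{L^2(\mu)}^p\quad\text{for all }v\in\mathbb R^n.\tag{4}
\]

Let \(A\) be the least constant that can replace 36 for some \(\mu\). It is finite (take \(\mu\) uniform) and is attained by compactness. Assume that \(A>0\), and fix a corresponding \(\mu\).

Split \(v\) into its coordinates of absolute value at most \(\tau\) and the rest. The second part has \(L^2(\mu)\)-norm at most \(\|v\|_{L^4(\mu)}^2/\tau\). Since \(F\) is subadditive and \(p\)-homogeneous, step 1° with \(\tau^p=\sqrt A\) gives
\[
F(v)\le\sqrt A\,\bigl(1+\|v\|_{L^4(\mu)}^{2p}\bigr).
\]

Take finitely many vectors \(v_j\) with \(\sum_jv_j(i)^2\le1\) for every coordinate \(i\). Let \(V=\sum_jg_jv_j\), where the \(g_j\) are independent standard Gaussians. Then \(\mathbb E\|V\|_{L^4(\mu)}^4\le3\), so \(\mathbb EF(V)\le3\sqrt A\).

On the other hand, \(\mathbb E|g_1|^p\ge\mathbb E\min(1,|g_1|)\ge1/2\). By Minkowski's inequality in \(\ell^{2/p}\),
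\[
\mathbb EF(V)\ge\frac{(1-p)^2}2\sum_k\lambda_k\Bigl(\sum_jz_k(v_j)^2\Bigr)^{p/2}\ge\frac12\Bigl(\sum_jF(v_j)^{2/p}\Bigr)^{p/2}.
\]
By homogeneity, every finite family therefore satisfies
\[
\sum_jF(v_j)^{2/p}\le b\,\max_i\sum_jv_j(i)^2,\qquad b=(6\sqrt A)^{2/p}.
\]
So the convex cone generated by the vectors \(\bigl(b\,v(i)^2-F(v)^{2/p}\bigr)_{i\le n}\) misses the open negative orthant. A separating hyperplane gives a probability vector \(\mu'\) with \(F(v)\le6\sqrt A\,\|v\|_{L^2(\mu')}^p\) for all \(v\). By minimality, \(A\le6\sqrt A\), which proves (4).

**3°. We estimate the effect of one layer.**

Write \(\Phi_k(y)=\sigma(w_k\cdot y+b_k)\). Let \(t\) be uniform on \([-\delta,\delta]\), and let \(\|y-y'\|_\infty\le1\). By (3),
\[
\mathbb E|\Phi_k(y+te)-\Phi_k(y'+te)|\le\min\Bigl\{1,\frac{|z_k(y-y')|}{2\delta}\Bigr\}\le\frac{|z_k(y-y')|^p}{\delta}.
\]
By (4) and the inequality \((y_i-y_i')^2\le|y_i-y_i'|\),
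\[
\mathbb E\sum_k\lambda_k|\Phi_k(y+te)-\Phi_k(y'+te)|\le\frac{36}{(1-p)^2\delta}\Bigl(\sum_i\mu_i|y_i-y_i'|\Bigr)^{p/2}.\tag{5}
\]
Neither \(e\) nor \(\mu\) depends on \(y\) or \(y'\).

**4°. We pass through all the layers.**

Since \(f\) takes the value 1, we have \(\beta\ne0\). Let \(\lambda^h_k=|\beta_k|/\|\beta\|_1\). For \(j=1,\dots,h\), apply 1°–3° to the layer \(\ell=h-j+1\), with the vector \(\lambda^\ell\) and \(p_j=1-2^{-j}\). Call the resulting direction \(e^{\ell-1}\) and the resulting probability vector \(\lambda^{\ell-1}\).

Let \(t_0,\dots,t_{h-1}\) be independent and uniform on \([-\delta,\delta]\). Starting from \(y^0\in[0,1]^n\), where \(n\) is now the number of inputs, define
\[
y^\ell=\Phi^\ell(y^{\ell-1}+t_{\ell-1}e^{\ell-1}).
\]
Then \(\beta\cdot y^h\) is the output of an implementation at the input \(y^0+t_0e^0\).

Define \(\tilde y^\ell\) from a second starting point, with the same \(t_\ell\), and put
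\[
d_\ell=\mathbb E\sum_k\lambda_k^\ell|y_k^\ell-\tilde y_k^\ell|\le1.
\]
The variable \(t_{\ell-1}\) is independent of \((y^{\ell-1},\tilde y^{\ell-1})\). So (5) and Jensen's inequality give
\[
d_{h-j+1}\le\frac{36\cdot4^j}{\delta}\,d_{h-j}^{\,p_j/2}.
\]
We have \(\prod_jp_j\ge1/4\), \(\sum_j2^{1-j}\le2\) and \(\sum_jj2^{1-j}\le4\). Hence, for \(0\le m\le h\),
\[
d_h\le(576/\delta)^2\,d_{h-m}^{\,2^{-m-2}}.
\]
If the values of \(f\) at the two inputs always differ by at least \(1/2\), the outputs differ by at least \(1/4\). Then (2) gives \(d_h\ge2\delta\). Since \(576^2/2<55^3\), we conclude that
\[
\delta^3\le55^3\,d_{h-m}^{\,2^{-m-2}}.\tag{6}
\]

**5°. We choose the inputs.**

For the maximum, choose \(i\) with \(\lambda_i^0\le1/N\). Let \(y^0=(1/8,\dots,1/8)\), and obtain \(\tilde y^0\) by raising the \(i\)-th coordinate to \(7/8\). After \(t_0e^0\) is added, both points are still in the cube. The first has maximum at most \(1/4\), and the second has maximum at least \(3/4\). Since \(d_0\le1/N\), inequality (6) with \(m=h\) proves the claim.

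For the sawtooth, set \(t_0=0\). This does not affect (6) for \(m=h-1\). Each first-layer neuron is monotone in the input, so its total variation is at most 1. Thus some pair of inputs \(i/N\), \((i+1)/N\) has \(d_1\le1/N\). The values of \(f\) at these inputs differ by 1, and (6) applies. Q.E.D.

### 6.4. Proof of Theorem 3

Every Boolean function on \(\{0,1\}^N\) is 1-Lipschitz, so it extends to a 1-Lipschitz function \([0,1]^N\to[0,1]\). We count the Boolean functions \(f\) that are \((1/8)\)-approximated by a design with tolerance at least \(\delta\). We use only constant offsets and errors in the output weights. Consider four layers first.

**1°. Few neurons of the second hidden layer matter.**

Let these neurons compute \(\sigma\) exactly. Adding \(\pm\delta\) to all output weights shows that \(\sum_ky_k^2\le1/(8\delta)\), where the superscript denotes the layer. This holds for every input and all first-layer offsets.

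So deleting the neurons with \(|\beta_k|\le\delta\) changes the output by at most \(1/8\). By (2), the number \(K\) of remaining neurons is at most \(1/(8\delta^2)\).

**2°. Offsets smooth all the remaining neurons at once.**

Let \(w_1,\dots,w_K\) be their weight vectors. Put \(u_k(x)=w_k\cdot y^1(x)/\|w_k\|_1\), where \(y^1\) is computed with \(\sigma\) and without offsets. Put \(u_k=0\) if \(w_k=0\).

Give the first layer the offset vector \((\delta/K)\sum_kt_k\operatorname{sign}w_k\), with the \(t_k\) independent and uniform on \([-1,1]\). The argument of neuron \(k\) then contains an independent uniform term of half-width \(\delta\|w_k\|_1/K\). By (3), its expected output is \(g_k(u_k(x))\), where \(g_k\) is \(K/(2\delta)\)-Lipschitz. Thus
\[
G(x)=\sum_{k=1}^K\beta_kg_k(u_k(x))
\]
is within \(1/4\) of \(f\) on \(\{0,1\}^N\).

**3°. The function \(f\) has a short description.**

Since \(\sigma(t)=\int_0^1\mathbf 1[\sigma(t)>a]\,da\), each \(u_k\) is a convex combination of threshold functions and their negatives. By Hoeffding's inequality and a union bound, it is within \(\delta^4\), on all of \(\{0,1\}^N\), of an average of \(m=O(N\delta^{-8})\) such functions. Substituting these averages changes \(G\) by at most
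\[
\|\beta\|_1\cdot\frac{K}{2\delta}\cdot\delta^4\le\frac1{128}.
\]
Next, round each number \(\beta_kg_k(j/m)\), \(|j|\le m\), to the nearest multiple of \(\delta^2\). This changes \(G\) by at most \(1/16\). The total error is below \(1/2\), so the chosen threshold functions and the rounded numbers determine \(f\). They occupy
\[
O\bigl(\delta^{-2}m(N^2+\log(1/\delta))\bigr)=O(N^3\delta^{-11})
\]
bits.

For three layers, the output is \(\|\beta\|_1u(x)\) for a single convex combination \(u\), and the same estimate holds.

Take \(\delta=C2^{-N/12}\). If this exceeds \(1/8\), there is nothing to prove. Otherwise, for large \(C\), there are fewer than \(2^{2^N}\) descriptions, so some \(f\) has none. Q.E.D.

### 6.5. Proof of the Proposition

Compare the input \((1/4,\dots,1/4)\) with the \(N\) inputs obtained by raising one coordinate to 1. Let \(\Delta_i\) denote the change of a signal in the \(i\)-th comparison.

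Let every neuron compute \(\sigma+\delta\), so that all signals are at least \(\delta\). Replacing each \(w_{kj}\) by \(w_{kj}+t|w_{kj}|\), with \(|t|\le\delta\), can then shift the argument of neuron \(k\) by any amount of absolute value at most \(\delta^2\|w_k\|_1\). At each input, every family of such shifts is realized by some implementation. Take the shifts independent, uniform, and common to all \(N+1\) inputs.

Let \(V_\ell=\max_k\sum_i\mathbb E|\Delta_iy_k^\ell|\). Then \(V_0\le1\), and (3) gives \(V_\ell\le V_{\ell-1}/(2\delta^2)\). Each comparison changes the output by at least \(1/2\). By (2),
\[
N/2\le\|\beta\|_1V_h\le\delta^{-2h-1}/8.
\]
Hence \(N\le\delta^{-2L}\). Q.E.D.

### 6.6. Proofs of Theorems 4 and 5

**1°. Upper bounds.** We choose the sensors as in (Kreinovich & Sirisaengtaksin, 1993). By uniform continuity, there is a \(\gamma>0\) such that \(\|f-f'\|<3\gamma\) implies \(|J(f)-J(f')|<\varepsilon/3\). By the Arzelà–Ascoli theorem, there is an \(\eta>0\) such that every \(f\in S\) varies by at most \(\gamma\) over distances up to \(2\eta\). Place the sensors on a finite \(\eta\)-net.

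If \(x\) and \(x'\) are readings of \(f\) and \(f'\) with location error \(\eta\), then \(\|f-f'\|\le\|x-x'\|_\infty+2\gamma\). So the task has \(\varepsilon\)-resolution \(\max(1,M/\gamma)\), where \(M\) bounds the functions in \(S\). Theorem 1(b) now gives Theorem 4.

For Theorem 5(a), take \(M=1\), \(\gamma=\varepsilon/10\) and \(\eta=\varepsilon/20\), and use a largest \(\eta\)-separated set as the net.

**2°. Lower bounds.** Take \(N=N(16\varepsilon)\) points \(u_i\) at mutual distances at least \(16\varepsilon\). For \(x\in[0,1]^N\), put
\[
f_x(u)=\sum_ix_i\max\{0,\,8\varepsilon-\rho(u,u_i)\}.
\]
At each point, at most one term is nonzero. So \(f_x\) is a maximum of 1-Lipschitz functions, and it belongs to \(S_U\). All its sensor readings are linear in \(x\).

For (b), we have \(J(f_x)=8\varepsilon\,g(x)\) with \(g(x)=\max_ix_i\). For (c), let \(g\) be the function from Theorem 3, and define
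\[
J(f)=8\varepsilon\,g\bigl((\min\{1,f(u_i)/(8\varepsilon)\})_{i\le N}\bigr).
\]
This functional is 1-Lipschitz, and again \(J(f_x)=8\varepsilon\,g(x)\).

In a design for \(J\), substitute the readings of \(f_x\) into the first layer, and divide the output weights by \(8\varepsilon\le1\). The resulting network is within \(1/8\) of \(g\) under all constant offsets and all output-weight errors of size \(\delta\). These are the only errors used in Sections 6.3 and 6.4, so the bounds of Theorems 2 and 3 apply. Q.E.D.

## 7. CONCLUSIONS

In the hardware approximation theorems of Kreinovich and Sirisaengtaksin, the tolerance can be made to depend on \(\varepsilon\) alone, for outputs in \([0,1]\), provided that the number of layers may grow. For Lipschitz functions of \(N\) readings, under absolute errors and with unrestricted widths and weights:

- five layers is the least number for which the worst-case tolerance is only polynomially small in \(N\);
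- a fixed small tolerance takes \(\Theta(\log\log N)\) layers in the worst case.

We have not determined the coefficient of \(\log_2\log_2N\), which lies between 1 and 2. We also do not know whether the maximum admits doubly logarithmic depth at a fixed tolerance with polynomially many neurons.

## REFERENCES

Ball, K. (2001). The complex plank problem. *Bulletin of the London Mathematical Society*, 33, 433–442.

Chen, T., & H. Chen (1993). Approximations of continuous functionals by neural networks with application to dynamic systems. *IEEE Transactions on Neural Networks*, 4, 910–918.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 326–334.

E, W., & S. Wojtowytsch (2020). Kolmogorov width decay and poor approximators in machine learning: shallow neural networks, random feature models and neural tangent kernels. arXiv:2005.10807.

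El Mhamdi, E. M., & R. Guerraoui (2017). When neurons fail. arXiv:1706.08884.

Hajnal, A., W. Maass, P. Pudlák, M. Szegedy, & G. Turán (1993). Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46, 129–154.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Kolmogorov, A. N., & V. M. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2), 3–86.

Kreinovich, V., & O. Sirisaengtaksin (1993). 3-layer neural networks are universal approximators for functionals and for control strategies. *Neural, Parallel & Scientific Computations*, 1.

Lanthaler, S. (2024). Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces \(L^p\). *Astérisque*, 11.

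Rahimi, A., & B. Recht (2007). Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*, 20.

Safran, I., D. Reichman, & P. Valiant (2024). How many neurons does it take to approximate the maximum? *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*.

Sirisaengtaksin, O., & V. Kreinovich (1993). Neural networks that are not sensitive to the imprecision of hardware neurons. *Interval Computations*.

Vapnik, V. N., & A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 264–280.

Vardi, G., O. Shamir, & N. Srebro (2022). The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 43–98.

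Zlokapa, A., A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark, & I. L. Chuang (2022). Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887.
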